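# Convex Optimization with Smoothed ALADIN in $O(\sqrt n\,\log(n/\epsilon))$ Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that a variant of the Augmented Lagrangian based Alternating Direction Inexact Newton method (ALADIN) attains the iteration bound of short-step interior point methods without using a barrier. It applies to every affinely coupled sum of closed, proper, convex functions that has a KKT point. Each agent solves a regularized decoupled problem, exactly, for Gaussian perturbations of the proximal center, and obtains its next Hessian approximation from an affine fit of the solutions. For problems with $n$ variables, $O(\sqrt n\log(n/\epsilon))$ full steps reduce the KKT residual, with high probability, to $O(\epsilon)$ times the initial distance to a KKT point. Up to logarithmic factors, an agent with $n_i$ variables solves $n_i$ decoupled problems per iteration, all in parallel. No smoothness, strong convexity, or condition number enters these bounds. They also hold for maximal monotone operators, if resolvents with non-symmetric scaling matrices are available.

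## 1 Introduction

Splitting methods solve a coupled convex problem by alternating between decoupled proximal problems and a linear coordination step. ALADIN [13] has this form, but its coordination step is a quadratic program (QP) whose Hessian blocks may follow the curvature of the objective. Houska, Kouzoupis, Jiang, and Diehl [14] use this freedom to search for a scaling invariant decomposition method that is fast on general convex problems and needs neither a line-search nor problem constants. Their global analysis keeps the Hessian blocks constant or lets a merit function decide when they may change. Their quadratic rate is local and requires smoothness and strong convexity. A recent analysis of consensus ALADIN [8] covers smooth, strongly convex problems with finitely many matrix updates.

With constant matrices, the method of [14] is Peaceman–Rachford splitting [18]. It can cycle: for the objective $0$ and the constraint $x=0$, the multiplier merely changes its sign. Anchoring restores convergence, with a residual of order $1/k$ after $k$ iterations [17]. Linear rates require regularity and deteriorate with the condition number [10]. The classical theory of variable metrics tolerates summable changes of the metric but does not improve the rates [5]. Metrics have also been adapted by online learning [27], and rescaling leads to polynomial-time methods for linear conic feasibility problems [6].

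Two other families of methods have rates that depend on the dimension only. Cutting plane methods need, up to logarithmic factors, $n\log(1/\epsilon)$ sequential oracle calls [25]. For separable problems, this can be achieved with calls to individual terms [7, 9]. Interior point methods need only about $\sqrt n\log(1/\epsilon)$ iterations [20, 24], but they require the derivatives of a self-concordant barrier. Such a barrier exists for every convex body [2, 20]. In general, however, its derivatives are high-dimensional integrals, which are approximated by long sequential sampling procedures. For monotone operators, the theory in [20] needs a compatibility condition between the operator and the barrier. A recent account of the relation between barrier and splitting methods is given in [23].

The goal of this paper is to reach the $\sqrt n$ bound with nothing but the decoupled problems and the coupled QP of ALADIN.

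### 1.1 Contribution

Section 2 introduces a variant of ALADIN that updates all matrices in every iteration and always takes full steps. Section 3 proves the iteration bound for every problem with a KKT point, provided that certain Gaussian averages are known accurately enough (Theorem 2). Section 4 shows that a nearly linear number of samples per agent provides this accuracy with high probability (Theorem 3). It also extends the result to maximal monotone operators (Corollary 1). To my knowledge, no bound of this order was known for a splitting method on general convex problems.

The key step is Theorem 1: the joint update of the iterate and the matrices contracts by a factor that depends on neither the problem nor the dimension. Several other ingredients are borrowed. Smoothing a projection by convolution goes back to complementarity methods [4]. Gaussian smoothing is standard in derivative-free and parallel optimization [3, 21], and adaptive sampling covariances are used in evolution strategies [12]. The regularization is due to Goebel [11], and the coordinates of Section 3 are due to Minty [19].

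The improvement concerns iterations, that is, rounds of communication and of oracle calls. The total number of oracle calls is larger than in [7], where subgradients suffice. All decoupled problems and QPs are assumed to be solved exactly.

### 1.2 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|x\|_H^2=x^\mathsf{T}Hx$. Dropping the agent index $i$ means stacking vectors and forming block diagonal matrices, except that $A=[A_1,\dots,A_N]$. The vectors $\xi_i\in\mathbb R^{n_i}$ are independent and standard normal, and $\|F\|_{L^p}=(\mathbb E\|F(\xi)\|^p)^{1/p}$. A superscript $+$ refers to the next iteration. The letter $C$ stands for absolute constants that may change from line to line.

## 2 Smoothed ALADIN

We consider the problem

$$\min_x\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b\ \mid\ \lambda \tag{1}$$

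with closed, proper, convex functions $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{\infty\}$ and $n=\sum_i n_i$. The only further assumption is that there is a KKT point $(x^*,\lambda^*)$, which means $Ax^*=b$ and $-A_i^\mathsf{T}\lambda^*\in\partial f_i(x_i^*)$ for all $i$.

The user chooses any $x^0$ with $Ax^0=b$, any $\lambda^0$, and any symmetric positive definite matrices $H_i^0$. We add $(\lambda^0)^\mathsf{T}A_ix_i$ to $f_i$ and use $(H_i^0)^{1/2}(x_i-x_i^0)$ as the new variable. Thus, we may assume

$$b=0,\qquad x^0=0,\qquad\lambda^0=0,\qquad H_i^0=I .$$

The initial distance is $d_0=(\|x^*\|^2+\|A^\mathsf{T}\lambda^*\|^2)^{1/2}$. Its square is the initial value of the Lyapunov function of [14].

For $\tau\in(0,1]$, the self-dual regularization [11] of $f_i$ is

$$f_i^\tau(y)=\frac\tau2\|y\|^2+(1-\tau^2)\min_w\Big\{f_i(w)+\frac1{2\tau}\|y-w\|^2\Big\}.$$

The graph of its gradient is

$$G_i^\tau=\{(w+\tau v,\ v+\tau w)\mid v\in\partial f_i(w)\}. \tag{2}$$

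Algorithm 1 starts with $f_i^1=\frac12\|\cdot\|^2$. It first reduces $\tau$ (Phase I) and then a sampling radius $\sigma$ (Phase II). The number $\eta\in(0,\frac1{10}]$ is a sufficiently small absolute constant.

---

**Algorithm 1: Smoothed ALADIN**

**Input:** A tolerance $\epsilon\in(0,\frac12]$.

**Initialization:** Compute $y_i^0=\arg\min_y f_i(y)+\frac12\|y\|^2$, $r_i=\|y_i^0\|$, and $r=\|y^0\|$. If $r=0$, the initial point is optimal. Otherwise, set $x=0$, $\lambda=0$, $L_i=I$, $\tau=1$, $\sigma=r/\epsilon$, and $\delta=\eta^2/\sqrt n$. Throughout, $H_i=L_iL_i^\mathsf{T}$.

**Repeat while** $\sigma>\epsilon^2r/\sqrt n$:

1. Let $y_i(\xi_i)$ denote the solution of the decoupled problem
$$\min_y\ f_i^\tau(y)+\lambda^\mathsf{T}A_iy+\tfrac12\big\|y-x_i-\sigma L_i^{-\mathsf T}\xi_i\big\|_{H_i}^2 ,$$
and let $R_i(\xi_i)=\frac2\sigma L_i^\mathsf{T}(y_i(\xi_i)-x_i)-\xi_i$. Compute estimates $m_i$ and $B_i=B_i^\mathsf{T}$ of
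$$\beta_i=\mathbb E\,R_i(\xi_i)\qquad\text{and}\qquad D_i=\mathbb E\,R_i(\xi_i)\xi_i^\mathsf{T}.$$
2. Set $\bar y_i=x_i+\frac\sigma2L_i^{-\mathsf T}m_i$ and $\bar g_i=H_i(x_i-\bar y_i)-A_i^\mathsf{T}\lambda$.
3. Set $L_i^+=L_i\big((I-B_i)(I+B_i)^{-1}\big)^{1/2}$.
4. Solve the coupled QP
$$\min_{\Delta y}\ \sum_{i=1}^N\Big\{\tfrac12\Delta y_i^\mathsf{T}H_i^+\Delta y_i+\bar g_i^\mathsf{T}\Delta y_i\Big\}\quad\text{s.t.}\quad A(\bar y+\Delta y)=0\ \mid\ \lambda^+ .$$
5. Set $x\leftarrow\bar y+\Delta y$, $\lambda\leftarrow\lambda^+$, and $L_i\leftarrow L_i^+$. If $\tau>\epsilon$, set $\tau\leftarrow(1-\delta)\tau$. Otherwise, set $\sigma\leftarrow(1-\delta)\sigma$.

**Output:** $x$, $\lambda$, and $\hat y_i=\arg\min_y f_i(y)+\lambda^\mathsf{T}A_iy+\frac12\|y-x_i\|^2$.

---

The output satisfies $Ax=0$ and $x_i-\hat y_i\in\partial f_i(\hat y_i)+A_i^\mathsf{T}\lambda$. Hence, $\|\hat y-x\|$ bounds both the stationarity error and the distance of $\hat y$ from the coupling constraint. We call it the KKT residual. It is also the quantity used in the termination test of [14].

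### 2.1 Implementation details

The function $f_i^\tau$ never has to be formed. The optimality condition in Step 1 reads $\nabla f_i^\tau(y)+H_iy=c$, where $c=H_ix_i+\sigma L_i\xi_i-A_i^\mathsf{T}\lambda$. Let

$$\hat H=(I+\tau H_i)^{-1}(H_i+\tau I)\qquad\text{and}\qquad\hat c=(I+\tau H_i)^{-1}c .$$

By (2), the solution is $y=w+\tau(\hat c-\hat Hw)$, where $w$ minimizes $f_i(w)+\frac12\|w\|_{\hat H}^2-\hat c^\mathsf{T}w$. Thus, evaluating $R_i$ costs one ordinary decoupled ALADIN problem. In each iteration, agent $i$ only has to communicate $\bar y_i$, $\bar g_i$, and $H_i^+$.

The map $R_i$ is a gradient, because $y$ is the gradient at $c$ of the conjugate of $f_i^\tau+\frac12\|\cdot\|_{H_i}^2$. Gaussian integration by parts gives $D_i=\mathbb E\,\nabla R_i$, so $D_i$ is symmetric.

### 2.2 Relation to sequential quadratic programming

Suppose that $m_i=\beta_i$ and $B_i=D_i$, and write $g_i(\xi_i)=\nabla f_i^\tau(y_i(\xi_i))$. Steps 2 and 3 then become

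$$\bar y_i=\mathbb E\,y_i,\qquad\bar g_i=\mathbb E\,g_i,\qquad H_i^+\,\mathbb E[y_i\xi_i^\mathsf{T}]=\mathbb E[g_i\xi_i^\mathsf{T}] .$$

The last equation is an averaged secant condition. For quadratic $f_i^\tau$, it returns the exact Hessian. Algorithm 1 can therefore be viewed as the exact Hessian ALADIN method of [14], with derivatives replaced by Gaussian difference quotients whose shape follows the current matrix.

### 2.3 Tutorial example

Let $f_i$ be the indicator function of $[0,\infty)$. We drop the index, set $\tau=0$ for simplicity, and write $u=-A^\mathsf{T}\lambda$. Then

$$R(\xi)=\Big|\xi+\frac{Lx+u/L}\sigma\Big|-\frac{Lx-u/L}\sigma .$$

The moments $\beta$ and $D$ vanish if and only if

$$x>0,\qquad x\cdot(-u)=\frac{\sigma^2}{2\pi},\qquad H=\frac{-u}x .$$

These are the central path equation and the primal-dual scaling of interior point methods. The next section shows that small moments define a useful neighborhood of a central path for arbitrary convex functions.

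## 3 Convergence

The analysis rests on the function

$$\mathcal V(m,B)=\sqrt2\,\|m\|^2+\|B\|_F^2 .$$

We show that $\mathcal V(m,B)\le\eta^2$ in all iterations. The constants $C$ in this section do not depend on $\eta$. The estimates in Step 1 have to satisfy the following condition, which holds trivially for exact moments.

**Assumption 1** *The errors $e_i=\beta_i-m_i$ and $E_i=D_i-B_i$ vanish in the first iteration. In all iterations,*

$$\|e_i\|\le\eta\quad\text{and}\quad\|E_i\|\le\eta\quad\text{for all } i, \tag{3}$$

*and consecutive iterations satisfy*

$$\|e^+-e\|^2+\|E^+-E\|_F^2\le\eta^4 . \tag{4}$$

The stacked errors may be large. They only have to change slowly.

### 3.1 Minty coordinates

For a pair $\zeta=(y,g)$, let $q(\zeta)=4y^\mathsf{T}g$. The associated symmetric bilinear form satisfies $|q(\zeta,\zeta')|\le2\|\zeta\|\|\zeta'\|$. The iterate $z=(x,-A^\mathsf{T}\lambda)$ lies in the $n$-dimensional subspace

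$$\mathbb W=\ker A\times\operatorname{range}A^\mathsf{T},$$

on which $q$ vanishes.

**Lemma 1** *Let $0<\tau\le1$ and $\zeta\in G_i^\tau$. The set $G_i^\tau$ is maximal monotone, and:*

*(a) $q(\zeta'-\zeta)\ge\tau\|\zeta'-\zeta\|^2$ for all $\zeta'\in G_i^\tau$;*

*(b) $q(\zeta)\ge\frac\tau4\|\zeta\|^2-Cr_i^2/\tau$;*

*(c) $q(\zeta'-\zeta)\ge-24\,\delta^2\tau\,(\|\zeta\|+r_i)^2$ for all $\zeta'\in G_i^{(1-\delta)\tau}$.*

*Proof.* Let $\zeta$ and $\zeta'$ arise from $(w,v)$ and $(w',v')$ in (2), and let $\Delta=(\Delta w,\Delta v)$ be the difference of these pairs. Monotonicity gives $\Delta w^\mathsf{T}\Delta v\ge0$.

In case (a), we have

$$q(\zeta'-\zeta)=4(1+\tau^2)\Delta w^\mathsf{T}\Delta v+4\tau\|\Delta\|^2$$

and $\|\zeta'-\zeta\|\le2\|\Delta\|$, which proves the inequality. Maximality follows from Minty's theorem [19], because $y+g=(1+\tau)(w+v)$ ranges over $\mathbb R^{n_i}$.

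For (b), recall that $-y_i^0\in\partial f_i(y_i^0)$. Hence, $G_i^\tau$ contains a point $\zeta^0$ with $\|\zeta^0\|\le\sqrt2\,r_i$. By (a),

$$q(\zeta)\ge\tau\|\zeta-\zeta^0\|^2-4\|\zeta-\zeta^0\|\|\zeta^0\|-2\|\zeta^0\|^2 ,$$

and Young's inequality gives (b).

In case (c), let $\tau'=(1-\delta)\tau\ge\tau/2$ and $\varrho=\|(w,v)\|$. Then

$$\zeta'-\zeta=(\Delta w+\tau'\Delta v,\ \Delta v+\tau'\Delta w)-\delta\tau\,(v,w),$$

so that

$$\tfrac14q(\zeta'-\zeta)\ge\tau'\|\Delta\|^2-2\delta\tau\varrho\|\Delta\|-\tfrac12\delta^2\tau^2\varrho^2\ge-3\delta^2\tau\varrho^2 .$$

Monotonicity also gives $\|(w,v)-(y_i^0,-y_i^0)\|\le\|w+v\|\le\sqrt2\|\zeta\|$. Thus, $\varrho\le\sqrt2(\|\zeta\|+r_i)$. ◇

A *frame* is an invertible linear map $\Lambda_i$ on $\mathbb R^{2n_i}$ with

$$q(\Lambda_i(s,t))=\|s\|^2-\|t\|^2 .$$

We call $(s,t)$ the coordinates of the point $z_i+\sigma\Lambda_i(s,t)$. In these coordinates, a set is monotone if and only if $t$ is a 1-Lipschitz function of $s$ on it. It is maximal monotone if and only if this function is defined on all of $\mathbb R^{n_i}$ [19]. Algorithm 1 uses the frames

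$$\Lambda_i(s,t)=\tfrac12\big(L_i^{-\mathsf T}(s+t),\ L_i(s-t)\big).$$

For a matrix $B$ with $\|B\|<1$, define

$$\Gamma_B(s,t)=\big(S(s-B^\mathsf{T}t),\ T(t-Bs)\big),\qquad S=(I-B^\mathsf{T}B)^{-1/2},\quad T=(I-BB^\mathsf{T})^{-1/2}.$$

A singular value decomposition of $B$ shows that $\Gamma_B$ preserves $\|s\|^2-\|t\|^2$. An iteration of Algorithm 1 can now be described as follows.

- **(F1)** The set $G_i^\tau$ consists of the points $\zeta_i(\xi_i)=z_i+\sigma\Lambda_i(\xi_i,R_i(\xi_i))$. In particular, $R_i$ is 1-Lipschitz.
- **(F2)** The new frame is $\Lambda_i^+=\Lambda_i\Gamma_{B_i}^{-1}$.
- **(F3)** The new iterate is the point of $\mathbb W$ that has the form $z^+=z+\sigma\Lambda(0,m)+\sigma^+\Lambda^+(\alpha,0)$ with $\alpha\in\mathbb R^n$.

Here, (F1) is the optimality condition of Step 1. For (F2), note that the square root in Step 3 equals $S_i(I-B_i)$ and has the inverse $S_i(I+B_i)$. For (F3), Step 2 gives $(\bar y,\bar g)=z+\sigma\Lambda(0,m)$, and the QP gives $z^+-(\bar y,\bar g)=(\Delta y,H^+\Delta y)$. Thus, $\alpha=2(L^+)^\mathsf{T}\Delta y/\sigma^+$.

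The proofs below use only (F1)–(F3). They do not use the symmetry of $B$ or the special form of the frames after the first iteration.

**Lemma 2** *Let $R:\mathbb R^k\to\mathbb R^k$ be 1-Lipschitz, $\beta=\mathbb ER(\xi)$, $D=\mathbb ER(\xi)\xi^\mathsf{T}$, and $\psi(\xi)=R(\xi)-\beta-D\xi$. Then:*

*(a) $\mathbb E\psi=0$, $\mathbb E\psi\xi^\mathsf{T}=0$, and $\mathbb E\psi\psi^\mathsf{T}\preceq\frac12I$;*

*(b) $\|\mathbb ER(\xi-\alpha)-\beta\|\le\|D\|\|\alpha\|+\|\alpha\|^2$ for all $\alpha$;*

*(c) if $\|\beta\|\le1$, then $\|MR\|_{L^4}\le C\|M\|_F$ for all matrices $M$.*

*Proof.* The first two identities hold by construction. They show that, for a unit vector $a$, the Hermite expansion of $\varphi=a^\mathsf{T}\psi$ starts at degree two. A Hermite component $\varphi_j$ of degree $j$ contributes $j\,\mathbb E\varphi_j^2$ to $\mathbb E\|\nabla\varphi\|^2$. Moreover, $\nabla\varphi$ equals $\nabla(a^\mathsf{T}R)$ minus its mean. Hence, $2\,\mathbb E\varphi^2\le\mathbb E\|\nabla\varphi\|^2\le1$, which proves (a).

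For (b), the densities of $\xi$ and $\xi-\alpha$ have $L^1$ distance at most $\|\alpha\|$. As $\|\nabla R\|\le1$, this gives $\|\mathbb E\nabla R(\xi-\alpha)-D\|\le\|\alpha\|$. Integration from $0$ to $\alpha$ yields the claim.

For (c), Gaussian concentration [26] gives $\|M_jR\|_{L^4}\le C\|M_j\|$ for each row $M_j$. Minkowski's inequality gives $\|MR\|_{L^4}^2\le\sum_j\|M_jR\|_{L^4}^2$. ◇

**Lemma 3** *Suppose that $\|\beta_i\|\le\frac12$ and $\|D_i\|\le\frac12$ for all $i$. Then*

$$\|\Lambda_i\|\le C/\sqrt\tau\qquad\text{and}\qquad\|\zeta-z\|_{L^2}\le C\sigma\sqrt{n/\tau}. \tag{5}$$

*In Phase I, that is, for $\tau>\epsilon$, we also have $\sqrt\tau\,(\|z\|+r)\le C\sigma\sqrt n$.*

*Proof.* By Lemma 1(a), the map $\zeta_i$ has Lipschitz constant $\sigma/\sqrt\tau$. Averaging its Jacobian gives $\|\Lambda_i(s,D_is)\|\le\|s\|/\sqrt\tau$.

Let $\Lambda^0(s,t)=\frac12(s+t,s-t)$ be the initial frame, and write

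$$(\Lambda^0)^{-1}\Lambda_i=\begin{pmatrix}P&Q\\P'&Q'\end{pmatrix}.$$

This matrix preserves $\|s\|^2-\|t\|^2$, and so does its transpose. Therefore,

$$PP^\mathsf{T}-QQ^\mathsf{T}=I,\qquad P^\mathsf{T}P-P'^\mathsf{T}P'=I,\qquad Q'^\mathsf{T}Q'-Q^\mathsf{T}Q=I .$$

It follows that all four blocks have norm at most $\|P\|$ and that $\|P^{-1}Q\|\le1$. Since $\|P+QD_i\|\le\sqrt{2/\tau}$ and $P=(P+QD_i)(I+P^{-1}QD_i)^{-1}$, we obtain $\|P\|\le2\sqrt{2/\tau}$. This proves the first bound in (5). The second follows because $\|(\xi,R)\|_{L^2}\le C\sqrt n$ by Lemma 2(a).

Finally, $q(z)=0$ and $\|\beta\|\le\sqrt n$ imply

$$\mathbb E\,q(\zeta)=2q\big(z,\sigma\Lambda(0,\beta)\big)+\sigma^2\,\mathbb E\big(\|\xi\|^2-\|R\|^2\big)\le C\|z\|\sigma\sqrt{n/\tau}+n\sigma^2 .$$

On the other hand, Lemma 1(b) and (5) give

$$\mathbb E\,q(\zeta)\ge\tfrac\tau8\|z\|^2-Cn\sigma^2-Cr^2/\tau .$$

In Phase I, we have $r=\epsilon\sigma\le\tau\sigma$. Comparing the two bounds proves the last claim. ◇

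### 3.2 Contraction and iteration bound

**Theorem 1** *Suppose that the current iteration satisfies (3) and $\mathcal V(m,B)\le\eta^2$. Then the next iteration has $\|\beta_i^+\|\le C\eta$ and $\|D_i^+\|\le C\eta$ for all $i$, and*

$$\mathcal V(\beta^+-e,\ D^+-E)\le\frac1{\sqrt2}\,\mathcal V(m,B)+C\eta^3 . \tag{6}$$

*Proof.* The assumptions give $\|m\|,\|B\|_F\le\eta$ and $\|\beta_i\|,\|D_i\|\le2\eta$. Hence, the iteration is well defined and Lemma 3 applies. Let $\rho=\sigma/\sigma^+\in[1,1+2\delta]$. Since $\delta\sqrt n=\eta^2$, the matrices $S$ and $T$ associated with $B$ satisfy

$$\|\rho S-I\|_F+\|\rho T-I\|_F\le C\big(\delta\sqrt n+\|B\|\|B\|_F\big)\le C\eta^2 . \tag{7}$$

We first bound the step. By (F2) and (F3),

$$z^+-z=\sigma^+\Lambda^+\big(\alpha-\rho SB^\mathsf{T}m,\ \rho Tm\big).$$

This vector lies in $\mathbb W$, so its two coordinate vectors have the same norm. Consequently,

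$$\|\alpha\|\le\|m\|+C\eta^2 . \tag{8}$$

Next, we express the old points $\zeta(\xi)$ in the new coordinates. These are

$$s'(\xi)=\rho S\big(\xi-B^\mathsf{T}(R(\xi)-m)\big)-\alpha,\qquad t'(\xi)=\rho T\big(R(\xi)-m-B\xi\big). \tag{9}$$

Write $R=\beta+D\xi+\psi$ as in Lemma 2, so that

$$R-m=e+D\xi+\psi,\qquad R-m-B\xi=e+E\xi+\psi .$$

For each agent, the second moment matrices of these two vectors are bounded by $I$. Thus, multiplying either vector by a block diagonal matrix $M$ gives an $L^2$ norm of at most $\|M\|_F$. In the same way, $\|B^\mathsf{T}(e+D\xi)\|_{L^2}\le3\eta\|B\|_F$. Together with (7), this yields

$$\|s'-(\xi-\alpha-B^\mathsf{T}\psi)\|_{L^2}\le C\eta^2,\qquad\|t'-(e+E\xi+\psi)\|_{L^2}\le C\eta^2 . \tag{10}$$

We now compare the old points with the new graph. In Phase II, the graph does not change, and we set $\kappa_i=0$. In Phase I, we set

$$\kappa_i(\xi_i)=5\delta\sqrt\tau\,\big(\|\zeta_i(\xi_i)\|+r_i\big)/\sigma .$$

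Lemma 3 gives $\|\kappa\|_{L^2}\le C\delta\sqrt n=C\eta^2$. By Lemma 1(a) or (c), respectively,

$$\|R_i^+(s_i)-t_i'(\xi_i)\|\le\|s_i-s_i'(\xi_i)\|+\kappa_i(\xi_i)\qquad\text{for all } s_i\text{ and }\xi_i. \tag{11}$$

This inequality is used twice.

First, take $s=\xi$. By (10),

$$\|R^+(\xi)-(e+E\xi+\psi)\|_{L^2}\le\|\alpha+B^\mathsf{T}\psi\|_{L^2}+C\eta^2 .$$

The orthogonal projection of the function on the left onto the affine functions of $\xi$ is $(\beta^+-e)+(D^+-E)\xi$. On the right, Lemma 2(a) gives $\|\alpha+B^\mathsf{T}\psi\|_{L^2}^2\le\|\alpha\|^2+\frac12\|B\|_F^2$. With (8), we arrive at

$$\|\beta^+-e\|^2+\|D^+-E\|_F^2\le\|m\|^2+\tfrac12\|B\|_F^2+C\eta^3 . \tag{12}$$

Together with (3), this proves the bounds on $\beta_i^+$ and $D_i^+$.

Second, take $s=\xi-\alpha$. Using (10) and taking expectations, we find

$$\|\mathbb ER^+(\xi-\alpha)-e\|\le\|B^\mathsf{T}\psi\|_{L^2}+C\eta^2 .$$

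Lemma 2(b) shows that $\|\mathbb ER_i^+(\xi_i-\alpha_i)-\beta_i^+\|\le C\eta\|\alpha_i\|$ for each agent. Hence,

$$\|\beta^+-e\|^2\le\tfrac12\|B\|_F^2+C\eta^3 . \tag{13}$$

Adding $\sqrt2-1$ times (13) to (12) gives (6). ◇

**Remark 1** *A matrix update changes the sampling distribution, and this affects the next update. The strength of this feedback is governed by the covariance of $\psi$. The Gaussian Poincaré inequality alone bounds it by $I$, which would not give a contraction. The factor $\frac12$ appears because Step 3 removes the whole linear part of $R$.* ◇

**Theorem 2** *Let the functions $f_i$ be closed, proper, and convex, let (1) have a KKT point, and let $\eta$ be a sufficiently small absolute constant. If Assumption 1 holds, then Algorithm 1 is well defined and stops after $K=O(\sqrt n\log(n/\epsilon))$ iterations with*

$$\|\hat y-x\|\le C\epsilon\,d_0 .$$

*Proof.* The two phases take at most $\lceil\delta^{-1}\log(1/\epsilon)\rceil$ and $\lceil\delta^{-1}\log(\sqrt n/\epsilon^3)\rceil$ iterations, respectively.

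In the first iteration, $G_i^1$ is the diagonal $\{y=g\}$, so that $R=0$ and $\mathcal V(m,B)=0$. Suppose that $\mathcal V(m,B)\le\eta^2$ in some iteration. We have

$$(m^+,B^+)=(\beta^+-e,\ D^+-E)-(e^+-e,\ E^+-E).$$

Since $\sqrt{\mathcal V}$ is a norm, (4) and (6) give

$$\sqrt{\mathcal V(m^+,B^+)}\le\big(\eta^2/\sqrt2+C\eta^3\big)^{1/2}+2^{1/4}\eta^2\le\eta$$

for small $\eta$. Thus, $\mathcal V(m,B)\le\eta^2$ persists for as long as Assumption 1 holds. By the first statement of Theorem 1, Lemma 3 also applies to the final iterate.

At termination, we have $\epsilon/2<\tau\le\epsilon$ and $\sigma\le\epsilon^2r/\sqrt n$. By (5), there is a point $\zeta\in\prod_iG_i^\tau$ with $\|\zeta-z\|\le C\tau r$.

The proximal map is nonexpansive and maps $w+v$ to $w$ whenever $v_i\in\partial f_i(w_i)$ for all $i$. For every such pair,

$$\|\hat y-x\|\le\|\hat y-w\|+\|w-x\|\le3\|z-(w,v)\| . \tag{14}$$

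The same argument, applied to the initial point and to $z^*=(x^*,u^*)$ with $u^*=-A^\mathsf{T}\lambda^*$, gives $r\le3d_0$.

The point $\zeta^*=z^*+\tau(u^*,x^*)$ belongs to $\prod_iG_i^\tau$. Write $a=\zeta-\zeta^*=(z-z^*)+h$, where $\|h\|\le C\tau d_0$. Because $q(a-h)=q(z-z^*)=0$, Lemma 1(a) yields

$$\tau\|a\|^2\le q(a)=2q(a,h)-q(h)\le4\|a\|\|h\|+2\|h\|^2 .$$

Therefore, $\|a\|\le5\|h\|/\tau\le Cd_0$, and so $\|\zeta\|\le Cd_0$. The pair $(w,v)$ that generates $\zeta$ in (2) satisfies

$$\|\zeta-(w,v)\|=\tau\|(w,v)\|\le\frac\tau{1-\tau}\|\zeta\|\le C\tau d_0 .$$

Hence, $\|z-(w,v)\|\le C\tau d_0$, and (14) completes the proof. ◇

**Remark 2** *The algorithm does not need to know $d_0$. A poor initial guess or poor initial matrices $H_i^0$ only affect $d_0$ and the norm in which the residual is measured. They can be compensated by a smaller $\epsilon$, at logarithmic cost.* ◇

## 4 Matrix updates

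It remains to satisfy Assumption 1 with few evaluations of the maps $R_i$. Independent Monte Carlo estimates in each iteration would require sample sizes that grow with the number of agents, because (4) concerns the stacked errors. We instead estimate the *change* of the moments by evaluating $R_i^+$ and $R_i$ at the same samples, as in recursive variance reduction [22]. A small correction keeps the errors from accumulating. It is a matrix version of the potential function technique of Lee and Sidford [16].

### 4.1 Sampling the moments

Throughout this subsection, the current iteration satisfies the hypotheses of Theorem 1. Let

$$\Theta_i=(\beta_i,D_i)=\mathbb E\,R_i(\xi_i)\,(1,\xi_i^\mathsf{T}).$$

After Step 4, agent $i$ can compute

$$\omega_i=\|\alpha_i\|+\|m_i\|+\|B_i\|_F+\delta\sqrt{n_i}+\chi\,\delta\sqrt\tau\,(\|z_i\|+r_i)/\sigma ,$$

where $\chi=1$ in Phase I and $\chi=0$ in Phase II. By (8) and Lemma 3,

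$$\|\omega\|\le C_0\,\eta \tag{15}$$

for an absolute constant $C_0$. We take $\eta$ so small that $\omega_i\le1$ and $\|\beta_i^+\|\le1$.

**Lemma 4** *Let $\gamma,p'\in(0,\frac12]$. From $O(\gamma^{-2}n_i\log(1/p'))$ non-adaptive evaluations of $R_i$ and $R_i^+$, one can compute matrices $\Delta_i$ and $F_i$ such that, with probability at least $1-2p'$,*

$$\|\Delta_i-(\Theta_i^+-\Theta_i)\|_F\le\gamma\,\omega_i\qquad\text{and}\qquad\|F_i-\Theta_i^+\|\le\gamma . \tag{16}$$

*Proof.* Inequality (11) gives

$$\|R_i^+(\xi_i)-R_i(\xi_i)\|\le\|\xi_i-s_i'(\xi_i)\|+\|t_i'(\xi_i)-R_i(\xi_i)\|+\kappa_i(\xi_i).$$

By (9), each of the first two vectors on the right has the form $c+M\xi_i+M'R_i(\xi_i)$ with $\|c\|+\|M\|_F+\|M'\|_F\le C\omega_i$. By (5), we have $\kappa_i\le C\omega_i+C\delta(\|\xi_i\|+\|R_i\|)$. Lemma 2(c), applied to $R_i$ and to the identity map, yields $\|R_i^+-R_i\|_{L^4}\le C\omega_i$. By the Cauchy–Schwarz inequality,

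$$\mathbb E\,\big\|(R_i^+(\xi_i)-R_i(\xi_i))\,(1,\xi_i^\mathsf{T})\big\|_F^2\le Cn_i\omega_i^2 .$$

For a random vector with total variance at most $v$, the median-of-means estimator based on $O(k\log(1/p'))$ samples has error at most $\sqrt{v/k}$ with probability at least $1-p'$ [15]. Taking $k=\lceil Cn_i/\gamma^2\rceil$ provides $\Delta_i$.

Let $F_i$ be the sample mean of $R_i^+(\xi_i)(1,\xi_i^\mathsf{T})$. For unit vectors $a$ and $c$, the variables $a^\mathsf{T}R_i^+(\xi_i)$ and $(1,\xi_i^\mathsf{T})c$ are sub-Gaussian with absolute constants, so their product is sub-exponential. Bernstein's inequality and a union bound over $\frac14$-nets of the two unit spheres [26] show that $O(\gamma^{-2}(n_i+\log(1/p')))$ samples suffice. ◇

### 4.2 Matrix update policy

For a matrix $X\in\mathbb R^{n_i\times(n_i+1)}$, let

$$J(X)=\begin{pmatrix}0&X\\X^\mathsf{T}&0\end{pmatrix},$$

which has order $\nu_i=2n_i+1$. We set

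$$\ell_i=\frac{\log(2\nu_i)}\eta,\qquad\gamma_i=\frac{\gamma_0}{\ell_i},\qquad\gamma_0=\min\Big\{\frac1{120},\frac1{9C_0}\Big\}.$$

Agent $i$ stores an estimate $\hat\Theta_i$, which is zero in the first iteration. It obtains the next estimate as follows.

1. Compute $\Delta_i$ and $F_i$ as in Lemma 4, with $\gamma=\gamma_i$ and fresh samples.
2. Set $Y_i=F_i-\hat\Theta_i-\Delta_i$ and define $Q_i$ by $J(Q_i)=\sinh(\ell_iJ(Y_i))$.
3. Set $\hat\Theta_i^+=\hat\Theta_i+\Delta_i+U_i$, where $U_i=8\gamma_i\omega_i\,Q_i/\|Q_i\|_F$, and $U_i=0$ if $Q_i=0$.

In Algorithm 1, $m_i$ is the first column of $\hat\Theta_i$, and $B_i$ is the symmetric part of the remaining square block. The run is aborted if $\|B_i\|\ge1$.

**Theorem 3** *Let the functions $f_i$ be closed, proper, and convex, let (1) have a KKT point, and let $p\in(0,1)$. Run Algorithm 1 with the above policy and $p'=p/(2NK)$. With probability at least $1-p$, it stops after $K=O(\sqrt n\log(n/\epsilon))$ iterations with $\|\hat y-x\|\le C\epsilon d_0$. In each iteration, agent $i$ solves*

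$$O\big(n_i\log^2(2n_i)\,\log(2NK/p)\big)$$

*decoupled problems, which can all be solved in parallel.*

*Proof.* The number of decoupled problems follows from Lemma 4. Let $X_i=\Theta_i-\hat\Theta_i$. We show by induction that, as long as all events (16) occur, Assumption 1 holds and

$$\operatorname{tr}\exp(\ell_iJ(X_i))\le2\nu_i\qquad\text{for all } i. \tag{17}$$

In the first iteration, $X_i=0$. Suppose that the claim holds up to the current iteration. The proof of Theorem 2 then gives $\mathcal V(m,B)\le\eta^2$, so Lemma 4 applies conditionally on the past. Assume that (16) occurs.

We fix an agent and drop its index. With $W=\Theta^+-\Theta-\Delta$, we have

$$X^+=X+W-U,\qquad\|W\|_F\le\gamma\omega,\qquad\|Y-X\|\le2\gamma .$$

Set

$$Z=\ell J(X),\quad Z'=\ell J(Y),\quad\Omega=\ell J(W-U),\quad\theta=\sqrt2\,\gamma_0\,\omega\le\tfrac1{81}.$$

Then $\|\ell J(W)\|_F\le\theta$ and $\|\Omega\|_F\le9\theta$. The spectrum of $Z$ is symmetric, so $a=\|e^Z\|_F$ equals $\|e^{-Z}\|_F$, and $\|\sinh Z\|_F^2=(a^2-\nu)/2$.

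If $a^2<2\nu$, then

$$\operatorname{tr}e^{Z+\Omega}\le e^{9\theta}\operatorname{tr}e^Z\le e^{9\theta}\sqrt\nu\,a\le2\nu .$$

Now let $a^2\ge2\nu$, so that $\|\sinh Z\|_F\ge a/2$. The $k$-th term of the Dyson series of $e^{Z'}$ around $Z$ is the integral of

$$e^{t_0Z}(Z'-Z)e^{t_1Z}\cdots(Z'-Z)e^{t_kZ}$$

over the simplex $t_j\ge0$, $\sum_jt_j=1$, with total mass $1/k!$. Hölder's inequality for Schatten norms bounds the Frobenius norm of the integrand by $a\|Z'-Z\|^k$. The same holds for $e^{-Z'}$. Hence,

$$\|\sinh Z'-\sinh Z\|_F\le(e^{2\gamma_0}-1)\,a\le a/8 .$$

In particular, $\sinh Z'\ne0$ and $\ell J(U)=8\theta\sinh Z'/\|\sinh Z'\|_F$. The matrix $\cosh Z$ is block diagonal and therefore orthogonal to $J(U)$. It follows that

$$\operatorname{tr}\big(e^Z\ell J(U)\big)=8\theta\,\frac{\operatorname{tr}(\sinh Z\,\sinh Z')}{\|\sinh Z'\|_F}\ge8\theta\Big(\frac a2-\frac a4\Big)=2a\theta .$$

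Thus, $\operatorname{tr}(e^Z\Omega)\le-a\theta$. The Golden–Thompson inequality $\operatorname{tr}e^{Z+\Omega}\le\operatorname{tr}(e^Ze^\Omega)$ [1] and the bound $e^\Omega\preceq I+\Omega+\Omega^2$ now give

$$\operatorname{tr}e^{Z+\Omega}\le\operatorname{tr}e^Z-a\theta+81a\theta^2\le\operatorname{tr}e^Z .$$

In both cases, (17) holds in the next iteration.

Inequality (17) implies $\|X_i^+\|\le\log(2\nu_i)/\ell_i=\eta$. Moreover, $\gamma_i\le\gamma_0\eta$ and (15) give

$$\Big(\sum_{i=1}^N\|X_i^+-X_i\|_F^2\Big)^{1/2}\le9\gamma_0\eta\,\|\omega\|\le\eta^2 .$$

Since $D_i$ is symmetric, $E_i$ is the symmetric part of the square block of $X_i$. Taking symmetric parts increases neither norm, so (3) and (4) follow. This completes the induction.

A union bound over agents and iterations shows that all events (16) occur with probability at least $1-p$. Theorem 2 then gives the result. ◇

### 4.3 ALADIN for monotone operators

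Let the subdifferentials $\partial f_i$ be replaced by maximal monotone operators $\mathcal T_i$, and consider the problem

$$\sum_{i=1}^NA_ix_i=b,\qquad-A_i^\mathsf{T}\lambda\in\mathcal T_i(x_i)\quad\text{for all } i. \tag{18}$$

This covers convex-concave saddle point problems and monotone games. We keep the normalization, initialization, schedule, and output of Algorithm 1, with $(I+\mathcal T_i)^{-1}$ in place of the proximal map. The iteration is defined by (F1)–(F3), and the policy of Section 4.2 is used without taking symmetric parts.

**Corollary 1** *Suppose that (18) has a solution and that agent $i$ can evaluate $(\hat H+\mathcal T_i)^{-1}$ for all matrices $\hat H$ with $\hat H+\hat H^\mathsf{T}\succ0$. Then the conclusions of Theorem 3 hold, with one such evaluation in place of each decoupled problem.*

*Proof.* We check that the steps can be carried out. In the first iteration, $R_i=0$. For $\tau<1$, evaluating $R_i(\xi_i)$ amounts to finding the pair $(w,v)$ in the graph of $\mathcal T_i$ whose image under (2) has the coordinate $s=\xi_i$. This condition defines an affine subspace of dimension $n_i$. Its nonzero directions have images with $q<0$ and therefore satisfy $\Delta w^\mathsf{T}\Delta v<0$. Hence, it has the form $v=\hat c-\hat Hw$ with $\hat H+\hat H^\mathsf{T}\succ0$, and $w=(\hat H+\mathcal T_i)^{-1}\hat c$.

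Step (F3) prescribes the $t$-component of $(\Lambda^+)^{-1}z^+$ for $z^+\in\mathbb W$. On $\mathbb W$, the $s$- and $t$-components have equal norms, so this linear system is injective. It has a unique solution because $\dim\mathbb W=n$.

The proofs in Sections 3, 4.1, and 4.2 use only maximal monotonicity and (F1)–(F3). The one exception is the passage to symmetric parts, which is now omitted. ◇

In particular, a solvable inclusion $0\in\mathcal T_1(x)+\mathcal T_2(x)$ in $\mathbb R^k$ can be solved to residual $O(\epsilon d_0)$, with high probability, in $O(\sqrt k\log(k/\epsilon))$ rounds of parallel resolvent evaluations of this kind.

## 5 Conclusions

This paper has shown that ALADIN can update its Hessian approximations in every iteration and take full steps on every convex problem of the form (1) that has a KKT point. The matrices are fitted to Gaussian samples of regularized decoupled problems, while the regularization and the sampling radius decrease on a fixed schedule. With exact subproblem solutions, the resulting method needs $O(\sqrt n\log(n/\epsilon))$ iterations with high probability. Up to logarithmic factors, each agent solves as many decoupled problems per iteration as a finite difference Hessian would require.

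The constants have not been optimized, and no numerical experiments have been carried out. The analysis leaves open whether longer steps can be justified and whether fewer samples per iteration suffice.
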